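# Periodic Backup Learning: Bellman Residual Minimization in Polynomial Time without Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the mean-squared Bellman residual of a control problem is a nonconvex task, and fitted Q-iteration need not solve it when the data cover only part of the feature space. We show that in linear Markov decision processes and linear zero-sum Markov games it can be solved in polynomial time, at the minimax rate up to a logarithm, for every data distribution. The algorithm, *periodic backup learning* (PB-learning), alternates between a gradient step against a frozen target and a refresh of that target. Its online estimate is an order-preserving linear backup operator. The algorithm also implements, at statistical precision, the fixed-point oracle of Vial et al. (2022), and it gives $\tilde O(\sqrt T)$ regret in average-reward linear Markov games. A second periodic scheme attains the minimax residual under linear Bellman completeness, given linear optimization over the features.

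## 1 Introduction

The Bellman residual $Q-\mathbf TQ$ controls the quality of the policy that is greedy for $Q$, and minimizing its mean square is a classical approach to reinforcement learning (Baird, 1995). Under Bellman completeness, minimax estimators reduce the residual at the rate $n^{-1/2}$ for any data distribution (Antos et al., 2008; Chen and Jiang, 2019; Xie and Jiang, 2020). For control problems these estimators are nonconvex programs, even with linear features. The available descent methods find stationary points (Piot et al., 2014; Lee and Yang, 2026).

The same obstacle arises in online learning with stationary policies. Wei et al. (2021) and Vial et al. (2022) obtain square-root regret in linear MDPs by assuming an oracle that solves a least-squares Bellman equation to statistical precision. For general features, the polynomial-time implementation of Vial et al. reaches precision $n^{-1/6}$ instead of $n^{-1/2}$. Both lines of work leave the following question open.

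> Can the Bellman equation of a linear MDP be solved to statistical precision on the data, in polynomial time, with no assumption on coverage or on the geometry of the features?

We answer it affirmatively. Our starting point is periodic Q-learning (Lee and He, 2020). Freezing the target makes the Bellman error a convex quadratic, which gradient steps handle in a Euclidean norm. The max-norm structure of the Bellman operator is needed only when the target is refreshed. We keep this separation, but apply the gradient steps to the *backup operator*. The structure needed for the refresh then becomes a convex constraint on the online estimate.

Consider $n$ transitions $(s_t,a_t,r_t,s_t')$ with features $\phi_t=\phi(s_t,a_t)\in\mathbb R^d$. Let $\Phi$ have rows $\phi_t^\top$, and put
$$\Lambda=\lambda I+\Phi^\top\Phi,\qquad \widehat M=\Lambda^{-1}\Phi^\top,\qquad \hat\theta=\widehat M(r_1,\dots,r_n)^\top .$$
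Each $w\in\mathbb R^d$ determines a value function $V_w$ with range in $[0,B]$, for example a clipped version of $\gamma\max_a\phi(s,a)^\top w$. Write $v(w)=(V_w(s_i'))_{i\le n}$. The least-squares Bellman equation is
$$w=\widehat G(w):=\hat\theta+\widehat M\,v(w).\tag{1}$$
Let $\Phi'=\{\phi(s_j',a):j\le n,\ a\in\mathcal A\}$ be the features of the observed next states. Algorithm 1 solves (1) approximately.

---

**Algorithm 1: Periodic Backup Learning (PB-learning)**

Input a tolerance $\beta$. Initialize $M=(m_1,\dots,m_n)=0\in\mathbb R^{d\times n}$. For periods $k=0,1,\dots$:

1. *Refresh the target.* Set $u=0\in\mathbb R^n$. While $\|v(\hat\theta+Mu)-u\|_1>2B$, set $u\leftarrow\max\{u,v(\hat\theta+Mu)\}$ entrywise. Then put $w_k=\hat\theta+Mu$ and $v_k=v(w_k)$.
2. *Test.* If $\|w_k-\widehat G(w_k)\|_\Lambda\le\beta/2$, return $w_k$.
3. *Gradient step.* Set $M\leftarrow M-(M-\widehat M)v_kv_k^\top/\|v_k\|_2^2$.
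4. *Repair signs.* While some $i$ and $\phi\in\Phi'$ satisfy $\phi^\top m_i<-n^{-2}$, set $m_i\leftarrow m_i-(\phi^\top m_i)\Lambda^{-1}\phi/\|\phi\|_{\Lambda^{-1}}^2$.
5. *Rescale.* Set $m_i\leftarrow m_i/\max\{1,\|m_i\|_\Lambda\}$ for every $i$.

---

Our main result for discounted problems is the following. Given $n$ samples from any distribution $\nu$, PB-learning runs in time polynomial in $n$, $d$ and $|\mathcal A|$, and yields a clipped linear function $Q$ with
$$\|Q-\mathbf TQ\|_{L^2(\nu)}\le\tilde O\left(\frac1{1-\gamma}\sqrt{\frac dn}\right).$$
Whenever this is below the trivial bound of one, no estimator improves on it by more than a logarithm.

**Table 1.** Root-mean-square residual attainable without coverage, as a function of $n$, up to logarithms. The methods were developed in different settings, so only the dependence on $n$ is compared.

| Method | Residual | Computation |
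|---|---|---|
| **PB-learning** (this paper) | $n^{-1/2}$ | polynomial |
| Iterating $\widehat G$ with bonuses (Vial et al., 2022) | $n^{-1/6}$ | polynomial |
| Vial et al. (2022), when all policies are proper | $n^{-1/4}$ | polynomial |
| Fixed-point oracles (Wei et al., 2021; Vial et al., 2022) | $n^{-1/2}$ | assumed |
| Minimax estimators (Xie and Jiang, 2020) | $n^{-1/2}$ | nonconvex program |
| Lower bound (Theorem 6) | $n^{-1/2}$ | N/A |

**Related works.** Chen et al. (2022) and Hong and Tewari (2025) obtain efficient square-root regret in linear MDPs with nonstationary policies, which avoid solving (1). Vial et al. (2022) reach statistical precision when the features are orthogonal. For games, Pérolat et al. (2016) study local minimization of the residual. Regret bounds are known for tabular average-reward games (Wei et al., 2017) and finite-horizon linear games (Xie et al., 2020).

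Several of our ingredients have precedents. The stability of order-preserving approximation is due to Gordon (1995). Models supported on sampled next states, constrained so that planning is stable, appear in Ormoneit and Sen (2002), Yao et al. (2014) and Lever et al. (2016). Farahmand (2018) fits a model only on the value functions that planning produces. Our potential argument is that of the relaxation method (Motzkin and Schoenberg, 1954), and our covering arguments follow Jin et al. (2020).

The new ingredient is Proposition 3. It shows that every linear MDP has an order-preserving backup, supported on the sample and with linear outputs, whose error matches the least-squares confidence radius up to logarithms.

## 2 Periodic Backup Learning

The state space $\mathcal S$ is countable and the action set $\mathcal A$ is finite. In a zero-sum game, $\mathcal A=\mathcal A_1\times\mathcal A_2$, and $\operatorname{val}q$ denotes the value of the matrix game $q\in\mathbb R^{\mathcal A}$, in which player 1 maximizes. An MDP is the case $|\mathcal A_2|=1$. We write $[x]_0^B$ for clipping to $[0,B]$.

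Except in Theorem 7, we assume the standard linear model (Jin et al., 2020):
$$r(s,a)=\phi(s,a)^\top\theta\in[0,1],\qquad P(s'|s,a)=\phi(s,a)^\top\mu(s').$$
Here $\theta$ and $\mu$ are unknown, $\|\phi\|_2\le1$ and $\|\theta\|_2\le\sqrt d$. Also, $\mu f:=\sum_{s'}\mu(s')f(s')$ satisfies $\|\mu f\|_2\le\sqrt d\|f\|_\infty$. We abbreviate $P_t=P(\cdot|s_t,a_t)$ and $r_t=r(s_t,a_t)$.

Fix $B\ge1$ and known maps $F_s:\mathbb R^{\mathcal A}\to[0,B]$ that are nondecreasing in each coordinate and 1-Lipschitz in the max-norm. Given an offset $b$, define
$$V_w(s)=F_s\big(\phi(s,\cdot)^\top w+b(s,\cdot)\big),\qquad G(w)=\theta+\mu V_w .$$
Thus $\phi^\top G(w)=r+PV_w$ is the true backup. We treat two data regimes together.

- **Independent regime.** Given all the pairs $(s_t,a_t)$, the states $s'_t\sim P_t$ are independent. The offset is $b=0$. We set $N=n$, $D=\sqrt d$ and $\lambda=1/d$.
- **Adaptive regime.** Each pair may depend on the past, $s_t'\sim P_t$ given the past and that pair, and $n\le N$. The offset is $b=\omega\|\phi\|_{\Lambda^{-1}}-g$, for any $|\omega|\le\beta$ and $|g|\le1$. We set $D=d$ and $\lambda=1$.

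In both regimes, $d\sqrt\lambda=D$.

In period $k$ the target $v_k$ is frozen. As a function of the online estimate $M$, the regularized squared Bellman error is
$$\sum_{t}\big(\phi_t^\top(\hat\theta+Mv_k)-r_t-v_{k,t}\big)^2+\lambda\|\hat\theta+Mv_k\|_2^2=\|(M-\widehat M)v_k\|_\Lambda^2+\text{const}.$$
Step 3 is a gradient step on this loss with exact line search, in the norm $\|M\|^2:=\sum_i\|m_i\|_\Lambda^2$.

We call $M$ a *monotone backup* if $\|m_i\|_\Lambda\le1$ and $\phi^\top m_i\ge0$ for all $i$ and all $\phi\in\Phi'$. Steps 4 and 5 enforce this approximately. At the start of every period,
$$\|m_i\|_\Lambda\le1,\qquad\phi^\top m_i\ge-n^{-2}\qquad(i\le n,\ \phi\in\Phi').\tag{2}$$

**Remark.** Fitted Q-iteration uses $\widehat M$ itself as the backup, and $\widehat M$ can reverse order. Take one action, unit rewards, and three states with transitions $o\to o$ and $x\to y\to y$. Up to normalization, the features $\phi(o)=e_1$, $\phi(x)=e_2$ and $\phi(y)=2e_1-2e_2+e_3$ make this a linear MDP.

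Suppose that only $o$ and $x$ are sampled, and let $H=1/(1-\gamma)$. Under minimum-norm least squares, $w_1$ tends to $H$. At $w_1=H$, the difference $\Delta=w_1-w_2$ follows $\Delta\mapsto\gamma(H-[2\Delta]_0^H)$. The unique fixed point has slope $-2\gamma$, so it is repelling for $\gamma>1/2$, even though the data have no noise.

## 3 Main Results

The first two statements are deterministic. The outer iteration consists of the periods, and the inner iteration is the loop in Step 1.

**Proposition 1 (Outer iteration convergence).** *Let $\beta\ge10B$. Suppose that some monotone backup $M^*$ satisfies $\|(M^*-\widehat M)v(w)\|_\Lambda\le\beta/10$ whenever $\|w\|_\Lambda\le2nB$. Then Algorithm 1 returns after at most $n^2/3$ gradient steps and $dn^5$ sign repairs.*

**Proposition 2 (Inner iteration convergence).** *If $M$ satisfies (2), then Step 1 makes fewer than $n$ updates, and*
$$\|w_k-\hat\theta-Mv_k\|_\Lambda\le2B,\qquad\|w_k\|_\Lambda\le2nB .$$

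From now on, $\kappa$ is a sufficiently large absolute constant, $\delta\in(0,1)$, and $\beta$ is a fixed number with
$$\beta\ \ge\ \kappa BD\log(\kappa dNB/\delta).\tag{3}$$
In the adaptive regime, the next two results hold simultaneously for all $n\le N$ and all offsets.

**Proposition 3 (Existence of an accurate monotone backup).** *With probability at least $1-\delta$, there is a monotone backup $M^*$ such that, for all $\|w\|_\Lambda\le2nB$,*
$$\|M^*v(w)-\mu V_w\|_\Lambda+\|\widehat Mv(w)-\mu V_w\|_\Lambda+\|\hat\theta-\theta\|_\Lambda\le\beta/10 .$$

The matrix $M^*$ depends on the unknown $\mu$. The algorithm needs only its existence.

**Theorem 4 (Approximate fixed point).** *With probability at least $1-\delta$, Algorithm 1 stops after $\operatorname{poly}(n,d,|\mathcal A|)$ arithmetic operations and evaluations of the maps $F_s$. Its output satisfies $\|w\|_\Lambda\le 2nB$ and*
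$$\|w-\widehat G(w)\|_\Lambda\le\beta/2,\qquad\|w-G(w)\|_\Lambda\le\beta .$$
*In particular, at every state-action pair,*
$$|\phi^\top w-r-PV_w|\le\beta\|\phi\|_{\Lambda^{-1}}.\tag{4}$$

Features are evaluated only at sampled states. For games, one evaluation of $F_s$ below amounts to solving a matrix game.

### Discounted problems

Let $H=1/(1-\gamma)$ and $\mathbf TQ=r+\gamma P\operatorname{val}Q$. Let the transitions be i.i.d. with $(s_t,a_t)\sim\nu$, where $\nu$ is arbitrary, and write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm.

**Theorem 5 (Bellman residual I).** *Run Algorithm 1 in the independent regime with $B=H$, $F_s(q)=\gamma\operatorname{val}([q]_0^H)$ and equality in (3). With probability at least $1-2\delta$, the function $Q=[\phi^\top w]_0^H$ satisfies*
$$\|Q-\mathbf TQ\|_\nu=O\left(H\sqrt{\frac dn}\,\log\frac{2dnH}\delta\right).$$

The function $Q=0$ has residual at most one. The next bound therefore identifies the minimax rate for all $n$, up to a logarithm.

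**Theorem 6 (Lower bound).** *Let $d\ge3$ and $\gamma\ge1/2$. For every estimator $\widehat Q$, there are a linear MDP and a distribution $\nu$ with*
$$\mathbb E\|\widehat Q-\mathbf T\widehat Q\|_\nu^2\ge c\min\{1,H^2d/n\},$$
*where $c>0$ is an absolute constant.*

Linear transitions can be replaced by the weaker assumption of *linear Bellman completeness*: for each $w$, there is a vector $\mathcal Tw$ with $\mathbf T(\phi^\top w)=\phi^\top\mathcal Tw$. In exchange, we need access to the whole feature set. Put $\|u\|_\phi=\sup_{s,a}|\phi(s,a)^\top u|$.

**Theorem 7 (Bellman residual II).** *Assume linear Bellman completeness, $r\in[0,1]$, $\|\phi\|_2\le1$ and $\|u\|_2\le R\|u\|_\phi$ for a known $R$. Suppose that an oracle returns a pair maximizing $|\phi(s,a)^\top u|$ for any given $u$. For $n\ge2$, one can compute in time $\operatorname{poly}(n,d,|\mathcal A|,H,\log R)$ a linear function $Q$ that satisfies, with probability at least $1-\delta$,*
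$$\|Q-\mathbf TQ\|_\nu=O\Big(H\sqrt{d\log(nH/\delta)/n}\Big).$$

A small residual gives good stationary policies, by the telescoping argument of Xie and Jiang (2020). Fix an initial distribution. Let $J$ denote the discounted return and $d^{\pi_1,\pi_2}$ the normalized discounted occupancy measure.

**Lemma 8.** *Let $Q$ be bounded, and let $(\pi_1,\pi_2)$ play a saddle point of $Q(s,\cdot)$ at each state. Let $\pi_1',\pi_2'$ be stationary policies. If $d^{\pi_1',\pi_2}$ and $d^{\pi_1,\pi_2'}$ have densities with respect to $\nu$ whose second moments are at most $C$, then*
$$J(\pi_1',\pi_2)-J(\pi_1,\pi_2')\le2H\sqrt C\,\|Q-\mathbf TQ\|_\nu .$$

Error propagation is thus linear in the horizon, as it is for minimax estimators, and the computation is polynomial. Coverage enters only in this last step.

### Online problems

In a linear stochastic shortest path problem, $r$ is a cost. There is a goal state with zero features, and the optimal cost-to-go $J^*$ is attained by a policy that reaches the goal almost surely. Take $F_s(q)=[\min_aq_a]_0^B$, with $F_{\rm goal}=0$, and $b=-\beta\|\phi\|_{\Lambda^{-1}}$.

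**Corollary 9.** *In the adaptive regime, on the event of Theorem 4, the output satisfies*
$$\|w-\widehat G(w)\|_\Lambda\le\beta,\qquad\min_a\big\{\phi(s,a)^\top w-\beta\|\phi(s,a)\|_{\Lambda^{-1}}\big\}\le J^*(s)\quad\text{for all }s .$$

These two inequalities define an *optimistic approximate fixed point* in Vial et al. (2022). Their polynomial-time oracle needs tolerance $\tilde O(Bd\,n^{1/3})$ and gives regret of order $K^{5/6}$ over $K$ episodes. Corollary 9 gives tolerance $\tilde O(Bd)$, which is the tolerance at which their Theorem 1 yields $\sqrt K$ regret with stationary policies.

Finally, consider a linear game played along one trajectory against an arbitrary opponent. Moves are simultaneous and are observed afterwards. Assume that there are $g^*\in[0,1]$ and $h^*:\mathcal S\to[0,B]$, with $B$ known, such that $g^*+h^*=\operatorname{val}(r+Ph^*)$.

**Theorem 10 (Average-reward games).** *There is an algorithm for player 1 that, with probability at least $1-2\delta$, runs in time $\operatorname{poly}(T,d,|\mathcal A|)$ and achieves*
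$$Tg^*-\sum_{t=1}^Tr_t=\tilde O\big(Bd^{3/2}\sqrt T\big).$$
*It follows a stationary policy between $O(\sqrt T+d\log T)$ updates.*

## 4 Technical Proofs

We prove the three propositions and Theorem 4 here. The remaining proofs are in the appendix. Put $L=\beta/(\kappa BD)$, so that $L\ge\log(\kappa dNB/\delta)\ge1$. In this section and Appendix A, $\lesssim$ hides absolute constants that do not depend on $\kappa$.

### 4.1 Proof of Proposition 1

Let $\eta=\beta/10\ge B$. We track $\|M-M^*\|^2$, which is initially at most $n$.

Consider a period that does not return. By Proposition 2,
$$5\eta<\|w_k-\hat\theta-\widehat Mv_k\|_\Lambda\le2B+\|(M-\widehat M)v_k\|_\Lambda .$$
Hence $\|(M-\widehat M)v_k\|_\Lambda>3\eta$, and in particular $v_k\ne0$. Since $\|w_k\|_\Lambda\le2nB$, the hypothesis gives $\|(M-M^*)v_k\|_\Lambda>2\eta$.

Let $\Pi=v_kv_k^\top/\|v_k\|_2^2$, and let $M^+$ be the result of Step 3. Then
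$$M^+-M^*=(M-M^*)(I-\Pi)+(\widehat M-M^*)\Pi,$$
and the two terms are orthogonal. Therefore
$$\|M-M^*\|^2-\|M^+-M^*\|^2=\frac{\|(M-M^*)v_k\|_\Lambda^2-\|(\widehat M-M^*)v_k\|_\Lambda^2}{\|v_k\|_2^2}\ge\frac{3\eta^2}{nB^2}\ge\frac3n .$$

A sign repair is the $\Lambda$-orthogonal projection of $m_i$ onto the half-space $\{m:\phi^\top m\ge0\}$, which contains $m_i^*$. It lowers the potential by at least the squared length of the move,
$$(\phi^\top m_i)^2/\|\phi\|_{\Lambda^{-1}}^2\ge\lambda n^{-4}\ge1/(dn^4).$$
Rescaling projects onto a ball that contains $m_i^*$, so it does not raise the potential. The potential is nonnegative, and both counts follow. ∎

### 4.2 Proof of Proposition 2

Write $U(u)=v(\hat\theta+Mu)\in[0,B]^n$. If $u'\le u$ in $[0,B]^n$, then (2) gives $\phi^\top M(u-u')\ge-B/n$ for all $\phi\in\Phi'$. The maps $F_s$ are monotone and 1-Lipschitz, so
$$U(u)\ge U(u')-B/n\quad\text{entrywise}.$$

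The iterates $u$ increase. Each coordinate of the current $u$ is either zero or the corresponding coordinate of $U(u')$ for an earlier iterate $u'$. Thus $u\le U(u)+B/n$, and the negative part of $U(u)-u$ has $\ell_1$ norm at most $B$.

If the loop continues, the positive part must have norm greater than $B$, so $\|u\|_1$ grows by more than $B$. Since $\|u\|_1\le nB$, this happens fewer than $n$ times.

At exit, $v_k=U(u)$, and
$$\|w_k-\hat\theta-Mv_k\|_\Lambda=\|M(u-v_k)\|_\Lambda\le\|u-v_k\|_1\le2B .$$
Finally, $\|\hat\theta\|_\Lambda\le\sqrt n$ and $\|Mu\|_\Lambda\le nB$, so $\|w_k\|_\Lambda\le2nB$. ∎

### 4.3 Proof of Proposition 3

In the independent regime, condition on all the pairs $(s_t,a_t)$. States with $\mu(s')=0$ never occur as next states, so we omit them from all sums over $s'$.

Let $\Psi=\{\psi:\|\psi\|_2\le N,\ \psi^\top\mu(s')\ge0\text{ for all }s'\}$. For $\psi\in\Psi$, define
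$$z_\psi(s')=\frac{\mu(s')}{\psi^\top\mu(s')+\sqrt\lambda\,\|\mu(s')\|_2}.$$
Put $\bar p=\sum_{t\le n}P_t$, a measure of mass $n$, and let $Z(f)=\sum_{i\le n}f(s_i')-\bar pf$. We use three standard facts, proved in Appendix A.

**Lemma 11 (Covering).** *There is a nonrandom class $\mathcal V$ of $[0,B]$-valued functions that contains every $V_w$ in Proposition 3 and has the following property. At max-norm resolution $e^{-L}/2$, with $\psi\in\Psi$, $\|y\|_2\le N$ and $V\in\mathcal V$:*

- *the classes $\mathcal V$ and $\{(y^\top z_\psi)V\}$ have log-covering number $\lesssim D^2L$;*
- *the classes $\{y^\top z_\psi\}$ and $\{\sqrt\lambda\|z_\psi\|_2\}$ have log-covering number $\lesssim dL$.*

**Lemma 12 (Uniform Freedman bound).** *Let $\mathcal F$ be a nonrandom class of functions bounded in absolute value by $\rho$. Suppose that it has a $(\rho/N)$-net of size at most $e^\iota$, where $\iota\ge L$. Fix $\sigma>0$. With probability at least $1-2e^{-L}$, for all $n\le N$ and all $f\in\mathcal F$ with $\bar pf^2\le\sigma^2$,*
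$$|Z(f)|\lesssim\sigma\sqrt\iota+\rho\iota .$$
*In particular, for a $[0,1]$-valued class and fixed $m$, every $f$ with $\bar pf\le m$ has $\sum_if(s'_i)\lesssim m+\iota$.*

**Lemma 13 (Least squares).** *With probability at least $1-e^{-L}$, for all $n\le N$ and $V\in\mathcal V$, the vector $v=(V(s'_i))_i$ satisfies*
$$\|\widehat Mv-\mu V\|_\Lambda+\|\hat\theta-\theta\|_\Lambda\lesssim BDL .$$

**The comparator.** Take $\psi=\sum_{t\le n}\phi_t$, so that $\psi^\top\mu=\bar p$. Write $z=z_\psi$, and set
$$m_i^*=z(s_i').$$
This is importance sampling of $\mu$ from the pooled next-state distribution. Define
$$q_t=\phi_t^\top z\quad(1\le t\le n),\qquad q_0=\sqrt\lambda\|z\|_2 .$$
These functions are nonnegative and satisfy $\sum_{t=0}^nq_t=1$. Hence $\|z\|_\Lambda^2=\sum_{t=0}^nq_t^2\le1$. Moreover, $\phi(s,a)^\top z(s')$ is a positive multiple of $P(s'|s,a)$. So $M^*$ is a monotone backup.

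For a standard Gaussian vector $\xi$, the assumption on $\mu$ gives $\sum_{s'}|\xi^\top\mu(s')|\le\sqrt d\|\xi\|_2$. Taking expectations yields $\sum_{s'}\|\mu(s')\|_2\le\sqrt{\pi/2}\,d\le2d$. Pointwise, $\bar p(s')q_t(s')\le P_t(s')$ and $\bar p(s')q_0(s')\le\sqrt\lambda\|\mu(s')\|_2$. Therefore
$$\bar pq_t\le1\quad(t\ge1),\qquad\bar pq_0\le2D.\tag{5}$$

**Error decomposition.** For $V\in\mathcal V$, let $x=\sum_iz(s_i')V(s_i')-\mu V$. The pointwise identity $P_t(s')=\bar p(s')q_t(s')+P_t(s')q_0(s')$ gives
$$\phi_t^\top x=Z(q_tV)-P_t(q_0V).$$
By (5), $\sum_t\big(P_t(q_0V)\big)^2\le B^2\bar pq_0\le2DB^2$. Also, $\sqrt\lambda\|x\|_2\le B\sum_iq_0(s_i')+B\sqrt d$.

Write $q_\alpha=\sum_{t\ge1}\alpha_tq_t$. Since $\|x\|_\Lambda\le\sqrt\lambda\|x\|_2+\|\Phi x\|_2$,
$$\|x\|_\Lambda\le B\sum_iq_0(s_i')+B\sqrt d+B\sqrt{2D}+\sup_{\|\alpha\|_2\le1}|Z(q_\alpha V)|.\tag{6}$$

In the independent regime, $q_0$ is a fixed function. In the adaptive regime, it lies in a class with log-covering number $\lesssim dL=DL$. In both cases, (5) and Lemma 12 give $\sum_iq_0(s'_i)\lesssim DL$.

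For the last term of (6), split $\alpha=\alpha'+\alpha''$, where $\alpha'$ keeps the entries of magnitude at most $1/D$. Then $\|\alpha''\|_1\le D\|\alpha\|_2^2\le D$.

**Small entries.** We have $|q_{\alpha'}V|\le B/D$. Jensen's inequality and (5) give
$$\bar p(q_{\alpha'}V)^2\le B^2\sum_t\alpha_t^2\,\bar pq_t\le B^2 .$$
Furthermore, $q_{\alpha'}=y^\top z$ with $y=\sum_t\alpha_t'\phi_t$ and $\|y\|_2\le N$. Apply Lemma 12 to those members of $\{(y^\top z_\psi)V\}$ that are bounded by $B/D$. Uniformly in $\alpha$ and $V$,
$$|Z(q_{\alpha'}V)|\lesssim B\sqrt{D^2L}+(B/D)D^2L\lesssim BDL .$$

**Large entries.** Let $f=\sum_t|\alpha_t''|q_t$. Then $0\le f\le1$ and $\bar pf\le D$, and
$$|Z(q_{\alpha''}V)|\le B\sum_if(s_i')+BD .$$
In the independent regime, apply Lemma 12 to the $n$ fixed functions $q_1,\dots,q_n$. It gives $\sum_iq_t(s'_i)\lesssim L$ for every $t$, and hence $\sum_if(s'_i)\lesssim DL$. In the adaptive regime, apply it to the $[0,1]$-valued members of $\{y^\top z_\psi\}$, which include $f$. It gives $\sum_if(s_i')\lesssim D+dL\lesssim DL$.

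**Conclusion.** By (6) and Lemma 13, the sum in the proposition is at most $C_0BDL=C_0\beta/\kappa$ for an absolute constant $C_0$. We used Lemma 12 three times and Lemma 13 once, so the failure probability is at most $7e^{-L}\le7\delta/\kappa$. Take $\kappa\ge10\max\{C_0,1\}$. ∎

### 4.4 Proof of Theorem 4

On the event of Proposition 3, the triangle inequality gives the hypothesis of Proposition 1. Propositions 1 and 2 then bound the length of every loop by a polynomial. The output passes the test in Step 2, and Proposition 3 gives $\|\widehat G(w)-G(w)\|_\Lambda\le\beta/10$. Thus $\|w-G(w)\|_\Lambda\le\beta$, and (4) follows by Cauchy–Schwarz. ∎

## 5 Discussions

In linear MDPs and games, the Bellman residual can be minimized to statistical precision in polynomial time, whatever the data distribution. The algorithm never has to verify that its backup is accurate on all value functions. It checks the backup at the backup's own approximate fixed point, and each failed check supplies a frozen target on which a gradient step makes measurable progress.

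Several limitations remain. The polynomial running time has a high degree, and the backup takes $O(nd)$ memory. We assume that the linear structure is exact. Under Bellman completeness alone, we do not know whether the feature oracle of Theorem 7 can be removed. Finally, our optimality claim concerns the residual. We do not claim that Theorem 10 has the best dependence on $d$ or $B$.

# Appendix

## A Proofs of Technical Lemmas

### A.1 Proof of Lemma 8

Let $V=\operatorname{val}Q$. For any stationary pair $\pi$, telescoping gives
$$J(\pi)-\mathbb EV(s_0)=H\,\mathbb E_{d^\pi}[\mathbf TQ-Q]+H\,\mathbb E_{d^\pi}[Q-V].$$
By the saddle-point property, the last term is nonpositive for $(\pi_1',\pi_2)$ and nonnegative for $(\pi_1,\pi_2')$. Subtract the two identities and apply Cauchy–Schwarz under $\nu$. ∎

### A.2 Proof of Lemma 11

The bound $\|w\|_\Lambda\le2nB$ implies $\|w\|_2\le2\sqrt dNB$. Let $\mathcal V$ consist of the functions $s\mapsto F_s(\phi^\top w+b)$ with $w$ in this Euclidean ball. In the independent regime, take $b=0$. In the adaptive regime, let $b$ range over $\pm\sqrt{\phi^\top A\phi}-g$ with $0\preceq A\preceq\beta^2I$ and $|g|\le1$.

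There are $O(D^2)$ parameters. The functions are 1-Lipschitz in $w$ and in $g$, and
$$\big|\sqrt{\phi^\top A\phi}-\sqrt{\phi^\top A'\phi}\big|\le\|A-A'\|_F^{1/2}.$$

Next, $z_\psi=e/(\psi^\top e+\sqrt\lambda)$, where $e=\mu(s')/\|\mu(s')\|_2$ and $\psi^\top e\ge0$. So $\|z_\psi\|_2\le\sqrt d$, and $z_\psi$ is $d$-Lipschitz in $\psi\in\Psi$. The pair $(y,\psi)$ has $2d\le2D^2$ parameters.

All parameter ranges and continuity constants are $e^{O(L)}$, including $\beta=\kappa BDL\le e^{2L}$. Volumetric nets of the parameter sets give the claim. ∎

### A.3 Proof of Lemma 12

Replacing $f$ by a nearest net point $f'$ changes $Z$ by at most $2\rho$, and $\bar pf'^2\le\sigma_1^2:=2\sigma^2+2\rho^2$. As $n$ varies, $Z(f')$ is a martingale with increments bounded by $2\rho$ and predictable variation at most $\bar pf'^2$. Freedman's (1975) inequality gives
$$\mathbb P\big(\exists n:\ |Z(f')|\ge x,\ \bar pf'^2\le\sigma_1^2\big)\le2\exp\left(-\frac{x^2}{2\sigma_1^2+4\rho x/3}\right).$$
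For a suitable $x\lesssim\sigma\sqrt\iota+\rho\iota$, the right side is at most $2e^{-2\iota}$. A union bound over the net proves the first claim. The second follows from $f^2\le f$. ∎

### A.4 Proof of Lemma 13

With $\epsilon_t=V(s_t')-P_tV$, we have
$$\widehat Mv-\mu V=\Lambda^{-1}(\Phi^\top\epsilon-\lambda\mu V),\qquad\hat\theta-\theta=-\lambda\Lambda^{-1}\theta .$$
The two regularization terms have $\Lambda$-norms at most $B\sqrt d$ and $\sqrt d$.

For fixed $V$, Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta'$ and for all $n$,
$$\|\Phi^\top\epsilon\|_{\Lambda^{-1}}^2\le B^2\big(d\log(1+n/\lambda)+2\log(1/\delta')\big).$$
Take a union bound over the net of Lemma 11, with $\log(1/\delta')\lesssim D^2L$. Since $\|\Phi^\top e\|_{\Lambda^{-1}}\le\|e\|_2$ for every $e\in\mathbb R^n$, the discretization error is at most one. ∎

## B Proofs of Theorems 5–7

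### B.1 Proof of Theorem 5

Write $Q_w=[\phi^\top w]_0^H$. Then $\mathbf TQ_w=\phi^\top G(w)$, and this function takes values in $[0,H]$. Consequently,
$$f_w:=(Q_w-\mathbf TQ_w)^2\le\big(\phi^\top(w-G(w))\big)^2 .$$
By Theorem 4, the output satisfies $\sum_tf_w(s_t,a_t)\le\beta^2$.

Each $f_w$ takes values in $[0,H^2]$ and is $4H$-Lipschitz in $w$. Apply the multiplicative Chernoff bound on a $1/n$-net of $\{\|w\|_2\le2\sqrt dnH\}$. With probability at least $1-\delta$, every such $w$ satisfies
$$\mathbb E_\nu f_w\le\frac2n\sum_tf_w(s_t,a_t)+O\left(\frac{H^2dL}n\right).$$
Substituting $\beta=\kappa H\sqrt d\,L$ completes the proof. ∎

### B.2 Proof of Theorem 6

Use one action and one-hot features on the states $x_1,\dots,x_m,\oplus,\ominus$, where $m=d-2$. The last two states are absorbing. The reward is one at $\oplus$ and zero elsewhere.

For $\sigma\in\{\pm1\}^m$, state $x_j$ moves to $\oplus$ with probability $p_j=\frac12+\varepsilon\sigma_j$, and otherwise to $\ominus$. Here $\varepsilon=\frac14\min\{1,\sqrt{m/n}\}$. Let $\nu$ give mass $1/(2m)$ to each $x_j$ and mass $1/4$ to each absorbing state.

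Put $\Delta=\widehat Q(\oplus)-\widehat Q(\ominus)$. We turn $\widehat Q$ into an estimate $\hat\sigma$ as follows.

- If $\Delta<H/2$, choose $\hat\sigma$ arbitrarily. The residuals at $\oplus$ and $\ominus$ differ by $|\Delta/H-1|\ge1/2$, so the mean-squared residual is at least $1/32$.
- Otherwise, let $\hat p_j=(\widehat Q(x_j)-\gamma\widehat Q(\ominus))/(\gamma\Delta)$ and $\hat\sigma_j=\operatorname{sign}(\hat p_j-\frac12)$, breaking ties arbitrarily. The residual at $x_j$ equals $\gamma\Delta(\hat p_j-p_j)$. Its magnitude is at least $H\varepsilon/4$ whenever $\hat\sigma_j\ne\sigma_j$.

In both cases,
$$\|\widehat Q-\mathbf T\widehat Q\|_\nu^2\ge\frac{\min\{1,H^2\varepsilon^2\}}{32m}\,\#\{j:\hat\sigma_j\ne\sigma_j\}.$$
If two sign vectors differ in one coordinate, the laws of the data have KL divergence at most $8n\varepsilon^2/m\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under a uniform prior on $\sigma$, each sign is therefore wrong with probability at least $1/4$. The average risk is at least $\min\{1,H^2\varepsilon^2\}/128$, which gives the claim. ∎

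### B.3 Proof of Theorem 7

We freeze the last two iterates and fit the difference of their targets, inside the ball that contraction prescribes for that difference. Additive fitting appears in Tosatto et al. (2017), and truncated recursive differences appear in the tabular method of Jin et al. (2024).

Let $K$ be the least integer with $\gamma^K\le1/n$, so that $K\le\lceil H\log n\rceil$. Write $W_w(s)=\operatorname{val}(\phi(s,\cdot)^\top w)$. Set $w_0=0$, and use the labels
$$y_t^0=r_t,\qquad y_t^k=\gamma\big(W_{w_k}-W_{w_{k-1}}\big)(s_t')\quad(k\ge1).$$
For $k<K$, let $u_k$ minimize $\sum_t(\phi_t^\top u-y_t^k)^2$ over $\|u\|_\phi\le\gamma^k$, up to an additive error $\gamma^{2k}$. Put $w_{k+1}=w_k+u_k$. The output is $Q=\phi^\top w_K$.

The feasible set has a separation oracle and lies between Euclidean balls of radii $\gamma^k$ and $R\gamma^k$. The ellipsoid method therefore finds $u_k$ in polynomial time.

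Let $u_0^*=\mathcal T0$ and $u_k^*=\mathcal Tw_k-\mathcal Tw_{k-1}$. Since $\mathbf T$ is a $\gamma$-contraction in the max-norm, $\|u_k^*\|_\phi\le\gamma^k$. So $u^*_k$ is feasible, whatever errors were made earlier.

Fix $1\le k<K$, and let $\rho=\gamma^k>1/n$. Consider deterministic $w,w',u$ with
$$\|w\|_\phi,\|w'\|_\phi\le H,\qquad\|w-w'\|_\phi\le\gamma^{k-1},\qquad\|u\|_\phi\le\rho .$$
For one sample, put $y=\gamma(W_w-W_{w'})(s')$, $u^*=\mathcal Tw-\mathcal Tw'$ and
$$X=(\phi^\top u-y)^2-(\phi^\top u^*-y)^2 .$$
We have $|y|\le\rho$ and $\mathbb E[y|s,a]=\phi^\top u^*$. It follows that $\mathbb EX=\|\phi^\top(u-u^*)\|_\nu^2$, $|X|\le4\rho^2$ and $\mathbb EX^2\le16\rho^2\mathbb EX$.

The triples $(w,w',u)$ have a $(\rho/n)$-net in $\|\cdot\|_\phi$ of log-size $O(d\log(nH))$. Moving to a nearest net point changes $X$ by $O(\rho^2/n)$. Bernstein's inequality and a union bound give, with probability at least $1-\delta/K$ and for all triples,
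$$\mathbb EX\le\frac2n\sum_tX_t+O\left(\frac{\rho^2d\log(nH/\delta)}n\right).$$
The same bound holds for $k=0$, with $y=r$ and $u^*=u_0^*$.

At the iterates of the algorithm, feasibility of $u_k^*$ gives $\sum_tX_t\le\rho^2$. Thus, with probability at least $1-\delta$, for all $k<K$,
$$\|\phi^\top(u_k-u_k^*)\|_\nu=O\Big(\gamma^k\sqrt{d\log(nH/\delta)/n}\Big).$$
Finally,
$$w_K-\mathcal Tw_K=\sum_{k<K}(u_k-u_k^*)-u_K^*,\qquad\|u_K^*\|_\phi\le1/n .$$
Summing the geometric series proves the theorem. ∎

## C Proofs of Corollary 9 and Theorem 10

### C.1 Proof of Corollary 9

Section 4 uses only $\phi^\top\mu\ge0$ at unsampled pairs, so zero features at the goal are allowed. The first inequality is part of Theorem 4.

For the second, let $f(s)$ denote its left side, so that $V_w=[f]_0^B$. By (4), $f\le\min_a(r+PV_w)$ away from the goal. The right side is nonnegative, so $V_w\le\min_a(r+PV_w)$ as well.

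Iterate this inequality along the optimal policy. Since $V_w$ is bounded and vanishes at the goal, we obtain $V_w\le J^*$. Hence $f\le\min_a(r+PJ^*)=J^*$. At the goal, both $f$ and $J^*$ are zero. ∎

### C.2 Proof of Theorem 10

Use the adaptive regime with $N=T$, equality in (3), $F_s(q)=[\operatorname{val}q]_0^B$ and $b=\beta\|\phi\|_{\Lambda^{-1}}-g$. An *update* runs Algorithm 1 on all past data and sets $Q=\phi^\top w+b$ and $V=V_w$. With no data, take $w=0$, which satisfies (4).

Start with $g=1$ and an update. At each time $t$:

1. Update if $\det\Lambda$ has more than doubled since the last update.
2. While $\operatorname{val}Q(s_t)<0$, lower $g$ by $T^{-1/2}$ and update.
3. Play a maximin strategy of $Q(s_t,\cdot)$.

Work on the event of Theorem 4. As long as $|g|\le1$, inequality (4) gives
$$r+PV-g\ \le\ Q\ \le\ r+PV-g+2\beta\|\phi\|_{\Lambda^{-1}},\tag{7}$$
where $\Lambda$ is the matrix at the last update.

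**Optimism.** Suppose that $\epsilon:=g^*-g>0$, and let $\Delta=\sup_s(h^*-V)_+(s)$. By (7),
$$\operatorname{val}Q\ge\operatorname{val}(r+Ph^*)-\Delta-g=h^*-\Delta+\epsilon .$$
Since $V\ge\min\{B,\operatorname{val}Q\}$ and $h^*\le B$, this implies $\Delta\le(\Delta-\epsilon)_+$. Hence $\Delta=0$, and $\operatorname{val}Q\ge0$ at every state.

So $g$ is lowered only when $g\ge g^*$. By induction, $g\ge g^*-T^{-1/2}\ge-1$ throughout, and $g$ is lowered at most $\sqrt T+1$ times. The determinant doubles $O(d\log T)$ times. This bounds the number of updates and the running time.

**Regret.** Let $g_t,Q_t,V_t,\Lambda_{(t)}$ be the quantities in use when the action at time $t$ is chosen. By (7),
$$g_t-r_t\le\big[P_tV_t-V_t(s_{t+1})\big]+\big[V_t(s_{t+1})-V_t(s_t)\big]+\big[V_t(s_t)-Q_t(s_t,a_t)\big]+2\beta\|\phi_t\|_{\Lambda_{(t)}^{-1}} .$$

The first bracket is a martingale difference. The third has nonpositive conditional mean, because Step 2 ensures $V_t(s_t)\le\operatorname{val}Q_t(s_t)$ and the learner plays a maximin strategy. Both are $O(\beta)$ in magnitude while (7) holds. Apply Azuma's inequality to the process stopped when (7) first fails. With probability at least $1-\delta$, these two brackets sum to $O(\beta\sqrt{TL})$.

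The second bracket telescopes between updates and contributes at most $B$ per update.

For the last term, let $\Lambda_{t-1}=I+\sum_{i<t}\phi_i\phi_i^\top$. We have $\Lambda_{(t)}\preceq\Lambda_{t-1}$ and $\det\Lambda_{t-1}\le2\det\Lambda_{(t)}$, so $\Lambda_{t-1}\preceq2\Lambda_{(t)}$. Moreover,
$$\sum_t\|\phi_t\|_{\Lambda_{t-1}^{-1}}^2\le2\log\det\Lambda_T\le2d\log(1+T).$$
By Cauchy–Schwarz, the bonuses sum to $O(\beta\sqrt{dTL})$.

Combining these bounds with $g^*-g_t\le T^{-1/2}$ and $\beta=\kappa BdL$ gives
$$Tg^*-\sum_{t=1}^Tr_t=O\big(Bd^{3/2}L^{3/2}\sqrt T\big).\qquad∎$$
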